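\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}

\newcommand{\lattice}{\mathbb{L}}
\newcommand{\cons}{\mathit{Cons}}
\newcommand{\HH}{\mathrm{HH}}
\newcommand{\RWIM}{\mathrm{RWIM}}
\newcommand{\NAK}{\mathrm{NAK}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pat}[1]{\mathtt{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Spatial Mixing of Three Two-Dimensional Codes by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Yin and Zhong proved that uniformly random independent sets of the hard-hexagon lattice and of the read/write isolated memory (RWIM) lattice exhibit strong spatial mixing. It follows that the capacities of these codes have polynomial-time approximation schemes (PTAS). Their proof is computer-aided, and for RWIM it rests on the largest eigenvalue of a $7238\times7238$ matrix. We give a short, self-contained proof that can be checked by hand. It uses the AM--GM inequality, one observation about triangles for hard-hexagon, and eleven sums of two-digit integers for RWIM. A variant of the argument gives strong spatial mixing and a PTAS for the non-attacking kings (NAK) constraint, again under the uniform measure, a case which their paper left open.
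\end{abstract}

\section{Introduction}

A two-dimensional code is a family of rectangular binary arrays in which some local patterns never occur. Its capacity is the number of bits that it stores per entry. For the hard-square, hard-hexagon (HH), read/write isolated memory (RWIM) and non-attacking kings (NAK) constraints, the codewords are the independent sets of a lattice graph.

Gamarnik and Katz~\cite{gk} showed that such a capacity can be approximated efficiently if the lattice has \emph{strong spatial mixing} (SSM), a robust form of correlation decay. Weitz~\cite{weitz} proved SSM for uniform independent sets in all graphs of maximum degree at most~5. This covers hard-square, but the HH and RWIM lattices have degree~6 and the NAK lattice has degree~8.

The main theorem of Wang, Yin and Zhong~\cite[Theorem~4.1]{wyz} is that SSM holds for HH and RWIM. They embed Weitz's self-avoiding walk tree in a tree with finitely many types of nodes, and bound its growth rate by computer. They use 35 types for HH and 7238 types for RWIM.

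\subsection{Contributions}

All our results concern the uniform measure on independent sets.
\begin{enumerate}
\item We prove SSM for HH and RWIM without a computer (Theorem~\ref{thm:main}). This is the full main theorem of~\cite{wyz}, and it yields the same PTAS.
\item We prove SSM for NAK and obtain a PTAS for its capacity (Theorem~\ref{thm:nak}). To our knowledge this is new. It is not needed for the first result.
\end{enumerate}
The proof is an induction on finite subsets of the lattice, in which the neighbors of a vertex are deleted one by one. The saving comes mainly from the order of deletion, which we choose relative to the vertices already deleted. For HH, going around the hexagon leaves only four neighbors at every step, so one type suffices. For RWIM we find an order that closes up after eleven types. We also let the contraction factor depend on the number of remaining neighbors, and read all these factors off one AM--GM inequality.

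\subsection{Related work}

The recursion in Section~\ref{sec:rec} is Weitz's~\cite{weitz}. Like~\cite{wyz}, we use the potential function of Li, Lu and Yin~\cite{lly}, the sum-of-squares error of Sinclair, Srivastava and Yin~\cite{ssy}, and the classification of nodes into types from Restrepo et al.~\cite{restrepo}. Lemma~\ref{lem:contract} is a form of the contraction estimate in~\cite{ssy,wyz}, with a shorter proof. The reduction from capacity to SSM is from~\cite{gk}; see also~\cite{mp}. The HH capacity is known exactly~\cite{baxter}.

Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin~\cite{sssy} found the optimal threshold for the growth rate, which is about $4.141$ for the uniform measure. With their theorem, the RWIM matrix with 603 types from~\cite{wyz} would suffice, while the one with 57 types would not. Their Appendix~A points out that the order of neighbors may vary from node to node, and treats $\mathbb Z^2$ numerically. Recursions over cliques, which we use for NAK, appear in work on claw-free graphs~\cite{cs,lr} and on hypergraph matchings~\cite{syz}. Our proofs assume none of these results.

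\section{Preliminaries}

\subsection{Two-dimensional codes from hard constraints}

For $\cons\in\{\HH,\RWIM,\NAK\}$, the lattice $\lattice^\cons$ has vertex set $\mathbb Z^2$. Two vertices are adjacent if their difference is, up to sign, one of
\[
\HH:\ (1,0),(0,1),(1,-1);\qquad
\RWIM:\ (1,0),(1,\pm1);\qquad
\NAK:\ (1,0),(0,1),(1,\pm1).
\]
We write $\dist$ for the graph distance in the lattice. For a finite $V\subset\mathbb Z^2$, let $Z(V)$ be the number of independent subsets of $V$.

\begin{Def}
The \emph{capacity} is $C_\cons=\lim_{m,n\to\infty}\frac1{mn}\log_2Z([m]\times[n])$. A \emph{PTAS} for it is an algorithm that computes it within any additive error $\delta>0$ in time $\mathrm{poly}(1/\delta)$.
\end{Def}

\subsection{Spatial mixing}

A uniform independent subset of $V$ contains the vertex $v$ with probability
\[
p(V,v)=1-\frac{Z(V\setminus\{v\})}{Z(V)}\in[0,\tfrac12].
\]
This is $0$ if $v\notin V$. For a finite set $U$, let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$. For an independent set $\sigma\subseteq\partial U$, let $U_\sigma$ be the set of vertices of $U$ with no neighbor in $\sigma$. Under the boundary condition $\sigma$, a vertex $v\in U$ is occupied with probability $p(U_\sigma,v)$.

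\begin{Def}
The lattice exhibits \emph{strong spatial mixing} if there are $\beta>0$ and $0<\theta<1$ such that
\[
|p(U_\sigma,v)-p(U_\tau,v)|\le\beta\,\theta^{\dist(v,\,\sigma\triangle\tau)}
\]
for all finite $U$, all $v\in U$ and all independent sets $\sigma,\tau\subseteq\partial U$.
\end{Def}

\begin{Prop}\label{prop:ssm}
SSM holds if and only if there are $\beta>0$ and $0<\theta<1$ such that, for all finite $V,V'$ and all $v$,
\begin{equation}\label{eq:ssm}
|p(V,v)-p(V',v)|\le\beta\,\theta^{\dist(v,\,V\triangle V')}.
\end{equation}
\end{Prop}

\begin{proof}
Every vertex of $U_\sigma\triangle U_\tau$ has a neighbor in $\sigma\triangle\tau$, so \eqref{eq:ssm} implies SSM. Conversely, let $\ell=\dist(v,V\triangle V')$. We may assume that $\ell\ge1$ and $v\in V$. Let $U$ be the set of vertices of $V$ at distance less than $\ell$ from $v$. Both $p(V,v)$ and $p(V',v)$ are averages of $p(U_\sigma,v)$ over sets $\sigma$ with $\dist(v,\sigma)\ge\ell$, so SSM implies \eqref{eq:ssm}.
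\end{proof}

\subsection{Recursion for marginal probabilities}\label{sec:rec}

Let $v\in V$, and let $u_1,\dots,u_d$ be distinct neighbors of $v$ that include all its neighbors in $V$. Put $V_i=V\setminus\{v,u_1,\dots,u_{i-1}\}$. There are $Z(V_{d+1})$ independent subsets of $V$ that contain $v$, and $Z(V_1)$ that do not. Telescoping gives
\begin{equation}\label{eq:rec}
\frac{p(V,v)}{1-p(V,v)}=\frac{Z(V_{d+1})}{Z(V_1)}=\prod_{i=1}^d\bigl(1-p(V_i,u_i)\bigr).
\end{equation}

\section{Computing the capacity by SSM}

For completeness we include the argument of~\cite{gk}.

\begin{Thm}\label{thm:ptas}
If $\lattice^\cons$ exhibits SSM, then there is a PTAS for $C_\cons$.
\end{Thm}

\begin{proof}
Order $\mathbb Z^2$ lexicographically. Let $\Lambda=[m]\times[n]$, $\Lambda_v=\{u\in\Lambda:u\succeq v\}$ and $P_t=\{u\in\{-t,\dots,t\}^2:u\succeq0\}$. By telescoping,
\[
\log_2Z(\Lambda)=\sum_{v\in\Lambda}-\log_2\bigl(1-p(\Lambda_v,v)\bigr),
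\]
and every term lies in $[0,1]$. For all but $O(t(m+n))$ vertices $v$, the sets $\Lambda_v$ and $v+P_t$ differ only at distance more than $t$ from $v$. Hence \eqref{eq:ssm} gives $C_\cons=-\log_2(1-p(P_t,0))+O(\theta^t)$. Dynamic programming over the columns computes $Z(P_t)$ and $Z(P_t\setminus\{0\})$ in time $2^{O(t)}$, and it suffices to take $t=O(\log\frac1\delta)$.
\end{proof}

\section{SSM of hard-hexagon and RWIM}

\begin{Thm}\label{thm:main}
The uniform independent sets of $\lattice^\HH$ and of $\lattice^\RWIM$ exhibit SSM.
\end{Thm}

Theorem~\ref{thm:ptas} then gives the algorithmic consequence.

\begin{Cor}
Each of $C_\HH$ and $C_\RWIM$ has a PTAS.
\end{Cor}

\subsection{Deleted sets}

We measure errors through the potential $\phi(V,v)=\artanh\sqrt{p(V,v)}$, which lies in $[0,1]$.

\begin{Def}
For a vertex $v$, a set $X$ of \emph{deleted} vertices and an integer $\ell\ge0$, let
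\[
\eps_\ell(v,X)=\sup\,\bigl(\phi(V,v)-\phi(V',v)\bigr)^2,
\]
where the supremum is over all finite $V,V'\subset\mathbb Z^2\setminus X$ with $\dist(v,V\triangle V')\ge\ell$.
\end{Def}

This quantity is at most $1$, is invariant under automorphisms of the lattice, and can only decrease when $X$ grows. Since $p=\tanh^2\phi$ is a Lipschitz function of $\phi$, Proposition~\ref{prop:ssm} reduces Theorem~\ref{thm:main} to showing that $\eps_\ell(0,\emptyset)$ decays exponentially in $\ell$. Put
\[
\gamma_2=4.7,\qquad\gamma_3=4.34,\qquad\gamma_4=4.16,\qquad\gamma_5=4.046,\qquad\gamma_6=1.
\]

\begin{Lem}\label{lem:main}
Let $u_1,\dots,u_d$ be the neighbors of $v$ outside $X$, in any order, where $2\le d\le6$. For $\ell\ge1$,
\[
\eps_\ell(v,X)\le\frac1{\gamma_d}\sum_{i=1}^d\eps_{\ell-1}\bigl(u_i,\,X\cup\{v,u_1,\dots,u_{i-1}\}\bigr).
\]
\end{Lem}

\subsection{Potential analysis of correlation decay}

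We have $1-p=\sech^2\phi$ and $p/(1-p)=\sinh^2\phi$. Thus \eqref{eq:rec} reads
\begin{equation}\label{eq:F}
\phi(V,v)=F\bigl(\phi(V_1,u_1),\dots,\phi(V_d,u_d)\bigr),\qquad\text{where }F(z)=\arsinh\prod_{i=1}^d\sech z_i .
\end{equation}

\begin{Lem}\label{lem:contract}
For $2\le d\le6$ and $z,z'\in\mathbb R^d$, we have $(F(z)-F(z'))^2\le\|z-z'\|_2^2/\gamma_d$.
\end{Lem}

\begin{proof}
Put $p_i=\tanh^2z_i$, $s=\sum_ip_i$ and $R=\prod_i(1-p_i)$. Then $\partial F/\partial z_i=-\sqrt{R/(1+R)}\,\tanh z_i$, so $\|\nabla F\|_2^2=Rs/(1+R)$. It is enough to show that this is at most $c=1/\gamma_d$, that is, $R(s-c)\le c$. For any $c\in[0,1]$,
\begin{equation}\label{eq:amgm}
R(s-c)\le\Bigl(\frac{d-c}{d+1}\Bigr)^{d+1}.
\end{equation}
This is trivial if $s\le c$. Otherwise it is the AM--GM inequality for the numbers $s-c,1-p_1,\dots,1-p_d$, whose sum is $d-c$. For $c=1/\gamma_d$, the right side of \eqref{eq:amgm} is at most $c$ exactly when $\bigl(\frac{d\gamma_d-1}{d+1}\bigr)^{d+1}\le\gamma_d^{\,d}$. This is clear for $d=6$, and for $d=2,3,4,5$ we have
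\begin{gather*}
2.8^3<22<4.7^2,\qquad 3.005^4<81.6<4.34^3,\\
3.128^5<299.47<4.16^4,\qquad 3.205^6<1084<4.046^5.\qedhere
\end{gather*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Take $V,V'$ as in the definition of $\eps_\ell(v,X)$. Since $\ell\ge1$, the vertex $v$ lies in both sets or in neither. In the second case both potentials vanish. In the first case apply \eqref{eq:F} and Lemma~\ref{lem:contract}. The sets $V_i$ and $V_i'$ avoid $X\cup\{v,u_1,\dots,u_{i-1}\}$, and they differ only at distance at least $\ell-1$ from $u_i$.
\end{proof}

\subsection{SSM of hard-hexagon}

Let $\eps_\ell^*$ be the supremum of $\eps_\ell(v,\{u,u'\})$ over all triangles $\{v,u,u'\}$ of $\lattice^\HH$. The neighbors of $v$ form a hexagon. Label it cyclically as $u_0,\dots,u_5$ with $\{u,u'\}=\{u_5,u_0\}$, and apply Lemma~\ref{lem:main} in the order $u_1,\dots,u_4$. The deleted set for $u_i$ contains $v$ and $u_{i-1}$, which form a triangle with $u_i$. Therefore
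\[
\eps^*_\ell\le\frac4{4.16}\,\eps^*_{\ell-1}.
\]
In the same way, the order $u_1,\dots,u_5$ gives $\eps_\ell(v,\{u_0\})\le5\eps^*_{\ell-1}$ for every neighbor $u_0$ of $v$. One more use of Lemma~\ref{lem:main} gives $\eps_\ell(0,\emptyset)\le30\,\eps^*_{\ell-2}$. This proves Theorem~\ref{thm:main} for HH.\qed

\subsection{Type construction for RWIM}

Name the origin $\pat0$, its neighbors $\pat1,\dots,\pat6$, and four further vertices $\pat a,\pat b,\pat c,\pat d$ as follows.
\[
\begin{array}{r|cccc}
 y\,\backslash\,x&-2&-1&0&1\\\hline
 1&\cdot&\pat5&\cdot&\pat6\\
 0&\pat c&\pat2&\pat0&\pat4\\
 -1&\pat d&\pat1&\pat a&\pat3\\
 -2&\cdot&\cdot&\pat b&\cdot
\end{array}
\]
We write a set of these vertices as a word, such as $\pat{12ac}$, and abbreviate $\eps_\ell(X)=\eps_\ell(\pat0,X)$.

We always delete the neighbors in increasing order. Table~\ref{tab:maps} gives, for each neighbor $k$, an automorphism $g_k$ of $\lattice^\RWIM$ that moves $k$ to the origin. For a neighbor $k\notin X$, define \emph{child $k$} of $X$ to be the set $X_k=g_k(X\cup\{\pat0,\pat1,\dots,k-1\})$. If $X$ has $d\ge2$ children, Lemma~\ref{lem:main} becomes
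\begin{equation}\label{eq:child}
\eps_\ell(X)\le\frac1{\gamma_d}\sum_{k\in\{\pat1,\dots,\pat6\}\setminus X}\eps_{\ell-1}(X_k).
\end{equation}

\begin{table}[ht]
\centering
$\begin{array}{|c|l|l|l|}\hline
k&g_k(x,y)&X_k\text{ always contains}&\text{further values of }g_k\\\hline
\pat1&(-x-1,\,-y-1)&\pat{1}&\pat a\mapsto\pat2,\ \ \pat c\mapsto\pat3,\ \ \pat d\mapsto\pat4,\ \ \pat2\mapsto\pat a,\ \ \pat3\mapsto\pat c\\
\pat2&(-x-1,\,y)&\pat{2a}&\pat a\mapsto\pat1,\ \ \pat c\mapsto\pat4,\ \ \pat d\mapsto\pat3\\
\pat3&(x-1,\,-y-1)&\pat{1cd}&\pat a\mapsto\pat2,\ \ \pat b\mapsto\pat5\\
\pat4&(x-1,\,y)&\pat{2acd}&\pat a\mapsto\pat1\\
\pat5&(-x-1,\,y-1)&\pat{1abd}&\pat c\mapsto\pat3\\
\pat6&(x-1,\,y-1)&\pat{1abcd}&\\\hline
\end{array}$
\caption{The maps $g_k$. The third column lists the named vertices in $g_k(\{\pat0,\dots,k-1\})$.}\label{tab:maps}
\end{table}

Table~\ref{tab:types} lists eleven sets $\mathrm A,\dots,\mathrm K$, called \emph{types}, each with a weight $w$. For every child of a type, it names a type contained in that child. Each such entry is read directly from Table~\ref{tab:maps}. For example, the children $\pat2,\dots,\pat6$ of $\mathrm A=\pat{1abcd}$ contain, in this order,
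\[
\pat{2a}\cup\pat{134}\supseteq\mathrm K,\qquad
\pat{1cd}\cup\pat{25}\supseteq\mathrm H,\qquad
\pat{2acd}\cup\pat{1}\supseteq\mathrm E,\qquad
\pat{1abd}\cup\pat{3}\supseteq\mathrm G,\qquad
\pat{1abcd}=\mathrm A.
\]
The weights of these five types add up to $S(\mathrm A)=36+61+74+72+80=323$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|c|cccccc|c|c|l|}\hline
type&set&$w$&$\pat1$&$\pat2$&$\pat3$&$\pat4$&$\pat5$&$\pat6$&$d$&$S$&$\gamma_d\,w$\\\hline
A&$\pat{1abcd}$&80&--&K&H&E&G&A&5&323&323.68\\
B&$\pat{1abd}$&89&--&I&H&E&B&A&5&360&360.094\\
C&$\pat{1cd}$&97&--&J&C&D&G&A&5&390&392.462\\
D&$\pat{2acd}$&85&K&--&F&E&G&A&5&343&343.91\\\hline
E&$\pat{12ac}$&74&--&--&F&E&G&A&4&307&307.84\\
F&$\pat{12c}$&81&--&--&C&D&G&A&4&334&336.96\\
G&$\pat{13ad}$&72&--&I&--&E&B&A&4&299&299.52\\\hline
H&$\pat{125}$&61&--&--&C&D&--&A&3&262&264.74\\
I&$\pat{123a}$&56&--&--&--&E&B&A&3&243&243.04\\
J&$\pat{234a}$&56&E&--&--&--&B&A&3&243&243.04\\\hline
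K&$\pat{1234}$&36&--&--&--&--&B&A&2&169&169.2\\\hline
\end{tabular}
\caption{Column $k$ names a type contained in child $k$, and $S$ is the total weight of these $d$ types.}\label{tab:types}
\end{table}

\subsection{SSM of RWIM}

Every row of Table~\ref{tab:types} has $S<\gamma_dw$. Choose $\rho<1$ such that $S\le\rho\,\gamma_dw$ in all rows. Since $\eps_0\le1$, induction on $\ell$ using \eqref{eq:child} gives
\[
\eps_\ell(T)\le w(T)\,\rho^\ell\qquad\text{for every type }T.
\]

It remains to pass from the types to the empty set. Call $X$ \emph{good} if $\eps_\ell(X)=O(\rho^\ell)$. Any set containing a good set is good. Children numbered $\pat3,\pat4,\pat5,\pat6$ always contain $\mathrm C,\mathrm D,\mathrm B,\mathrm A$ respectively, so they are good. Now \eqref{eq:child} shows in turn that the following sets are good:
\begin{itemize}
\item $\pat{12}$, which has no other child;
\item $\pat{2a}$, whose only other child contains $\pat{12}$;
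\item $\pat{1}$, whose only other child contains $\pat{2a}$;
\item $\emptyset$, whose two other children contain $\pat1$ and $\pat{2a}$.
\end{itemize}
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{SSM along cliques for NAK}

It is shown in~\cite[Theorem~5.1]{wyz} that, for a particular order of neighbors, SSM fails on the self-avoiding walk tree of $\lattice^\NAK$. That statement concerns the tree, and we neither use nor reprove it. The lattice itself does have SSM, as we show by deleting cliques in place of single vertices.

\begin{Thm}\label{thm:nak}
The uniform independent sets of $\lattice^\NAK$ exhibit SSM, and $C_\NAK$ has a PTAS.
\end{Thm}

\subsection{Clique construction}

A \emph{block} is a $2\times2$ square of vertices; it is a clique of $\lattice^\NAK$. Given a block $B$ and $v\in B$, split the five neighbors of $v$ outside $B$ into cliques $Q_1,Q_2,Q_3$ by the following picture, reflected as needed.
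\[
\begin{array}{|c|c|c|}\hline
Q_1&Q_1&Q_3\\\hline
B&v&Q_2\\\hline
B&B&Q_2\\\hline
\end{array}
\]
For a finite set $V$, put $W_i=V\setminus(B\cup Q_1\cup\dots\cup Q_{i-1})$. Define $z_v=z_v(V,B)\in[0,\infty)^3$ by $\cosh^2z_{v,i}=Z(W_i)/Z(W_i\setminus Q_i)$. This ratio is at most $3$, so the vectors $z_v$ are uniformly bounded. Let $R_v=\prod_{i=1}^3\sech^2z_{v,i}$. By telescoping, a vertex $v\in B\cap V$ lies in exactly $R_v\,Z(V\setminus B)$ independent subsets of $V$. As $B$ is a clique,
\begin{equation}\label{eq:block}
\frac{Z(V)}{Z(V\setminus B)}=1+\sum_{u\in B\cap V}R_u,\qquad
p(V,v)=\frac{R_v}{1+\sum_{u\in B\cap V}R_u}\quad(v\in B\cap V).
\end{equation}

The picture shows that each $Q_i$ lies in a block $B_i\subseteq B\cup Q_1\cup\dots\cup Q_i$. Thus $B_i\cap W_i=Q_i\cap W_i$, and \eqref{eq:block} applied to $(W_i,B_i)$ gives the recursion
\begin{equation}\label{eq:clique}
z_{v,i}(V,B)=\arsinh\sqrt R,\qquad\text{where }R=\sum_{u\in Q_i\cap W_i}R_u(W_i,B_i).
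\end{equation}

\subsection{Upper bound on correlations}

\begin{proof}[Proof of Theorem~\ref{thm:nak}]
Let $\eta_\ell$ be the supremum of $\|z_v(V,B)-z_v(V',B)\|_2^2$ over all blocks $B$, all $v\in B$ and all finite $V,V'$ with $\dist(v,V\triangle V')\ge\ell$. Fix such data with $\ell\ge2$, and fix $i$. The sum in \eqref{eq:clique} has the same index set for $V$ and $V'$. For each index $u$, the vector $h_u=z_u(W_i',B_i)-z_u(W_i,B_i)$ satisfies $\|h_u\|_2^2\le\eta_{\ell-1}$.

If the sum is empty, then $z_{v,i}=0$ for both sets. If it has one term, then Lemma~\ref{lem:contract} bounds the squared change in $z_{v,i}$ by $\eta_{\ell-1}/4.34$. If it has two terms, move both vectors along $z_u+th_u$ for $0\le t\le1$, and put $s_u=\sum_j\tanh^2z_{u,j}$ at the current point. Two uses of Cauchy--Schwarz give
\[
\Bigl(\frac{d}{dt}\arsinh\sqrt R\Bigr)^2
=\frac{\bigl(\sum_uR_u\sum_jh_{u,j}\tanh z_{u,j}\bigr)^2}{R(1+R)}
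\le\frac{\sum_uR_us_u}{1+R}\,\eta_{\ell-1}\le\frac38\,\eta_{\ell-1}.
\]
The last step holds because \eqref{eq:amgm} gives $R_u(s_u-\frac38)\le(\frac{21}{32})^4<\frac3{16}$ for each of the two vertices $u$. So the squared change in $z_{v,i}$ is at most $\frac38\eta_{\ell-1}$ in all cases. Since $Q_3$ is a single vertex,
\[
\eta_\ell\le\Bigl(\frac38+\frac38+\frac1{4.34}\Bigr)\eta_{\ell-1}\le0.99\,\eta_{\ell-1}.
\]

Finally, for $\ell\ge2$ we have $B\cap V=B\cap V'$. By \eqref{eq:block}, $p(V,v)$ is a smooth function of the bounded vectors $z_u$ with $u\in B\cap V$. Hence $|p(V,v)-p(V',v)|=O(\sqrt{\eta_{\ell-1}})$, which proves \eqref{eq:ssm}. Proposition~\ref{prop:ssm} and Theorem~\ref{thm:ptas} finish the proof.
\end{proof}

\section{Conclusions}

With a suitable order of deletion, SSM for the uniform measure on the HH and RWIM lattices can be verified by hand, and deleting cliques settles NAK too. The arguments for HH and NAK need only one type each, because these lattices have triangles. The RWIM lattice is bipartite, and we do not know a proof for it that avoids a table altogether.

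\end{document}
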